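\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\title{PowerICA: Independent Component Analysis from Band Power Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Band power is computed after the sources have been mixed, and it discards the sign and phase of every channel. We ask whether independent component analysis (ICA) survives this loss. For isotropic sources and an explicit class of mixing matrices of full measure, we prove that the joint law of the channel powers determines the signed mixing matrix exactly when at most one source is Gaussian. Channel polarity is the only new ambiguity, and no redundant channels are needed. The conclusion holds whenever one source fails to have all exponential moments. Otherwise it holds outside a countable union of finite-dimensional families of source laws, and exceptions do occur. Generically, power moments up to order four suffice and yield a strongly consistent, asymptotically normal estimator. We also obtain generic results for noisy mixtures with more sources than channels, and for powers observed through unknown monotone distortions. In contrast, for regular super-Gaussian sources, no Box--Cox transformation makes the powers follow a linear ICA model.
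\end{abstract}
\noindent key words: Band power, Blind source separation, Darmois--Skitovich theorem, Identifiability, Phase retrieval

\section{Introduction}\label{sec:intro}

ICA rests on a consequence of the Darmois--Skitovich theorem: the law of a full-rank linear mixture of independent sources determines the mixing matrix when at most one source is Gaussian (Comon, 1994; Eriksson and Koivunen, 2004; Forr\'e, 2026). In electrophysiology, the quantity analyzed is often the power of each channel in a frequency band. Jalili et al.\ (2026) point out that these powers need not form a linear mixture, because squaring takes place after mixing. Their method, AdaptICA, searches for Box--Cox transformations under which a linear model holds, and their theory assumes that such transformations exist. This leaves open the question behind their motor-imagery application. What do the channel powers actually determine about the sources?

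The obstacle is interference. The power of a sum contains cross terms, which do not vanish over a finite window. Sabbagh et al.\ (2019) document the loss of accuracy when sensor log-powers replace full covariance matrices in regression. The identifiability theory of post-nonlinear mixtures treats invertible distortions (Taleb and Jutten, 1999; Achard and Jutten, 2005; Lyu and Fu, 2022; see Zhang and Hyv\"arinen, 2009, for counterexamples), and power is not invertible. Classical phase retrieval assumes a known matrix, and needs $2r-1$ magnitudes to recover every vector in $\R^r$ (Balan et al., 2006). Abdalla et al.\ (2026) recover a combination of independent variables from its magnitude, which is given as a function of those variables. Here the matrix is unknown and may be square, the sources are unobserved, and only the law of the magnitudes is available. We know of no earlier identifiability theorem for this problem.

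We show that the classical identifiability criterion remains valid for band power, apart from a thin set of light-tailed source laws. In particular, the powers determine the signs of each source topography relative to the others. We then give a $\sqrt n$-consistent estimator and extend the analysis to noise, to more sources than channels, and to unknown monotone distortions. We also show that the transformation sought by AdaptICA does not exist for regular super-Gaussian sources.

The main idea is borrowed from holography (Gabor, 1948). During a burst of one source, that source acts as a reference wave, and the channel amplitudes become linear in the other sources. We extract this linear image from the observed law without any regularity assumption on the tail. One of the weights used for this purpose follows the truncated exponentials in the work of Foss and Korshunov (2007) on convolution tails. When all tails are light, the same image appears in the linearized equations for high moments. Describing the exceptions by their finite dimension follows the example of Hoyer et al.\ (2009).

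Section~\ref{sec:method} defines the model and the estimator. Section~\ref{sec:theory} states the results, and Section~\ref{sec:end} lists what remains open. All proofs are in the Supplemental Material.

\section{Methodology}\label{sec:method}

Within one window, a band-limited signal is represented by a vector in $\R^m$. The number of degrees of freedom $m\ge1$ is known. Let $S_1,\dots,S_r\in\R^m$ be independent sources with $0<\E\|S_j\|^2<\infty$, and let $A=(a_{ij})\in\R^{T\times r}$ have columns $a_j$. We observe only $P=(P_1,\dots,P_T)^\top$, where
\begin{equation}\label{eq:model}
Z_i=\sum_{j=1}^r a_{ij}S_j,\qquad P_i=\|Z_i\|^2 .
\end{equation}
Each source is assumed to be \emph{isotropic}: $S_j=R_j\omega_j$, where $\omega_j$ is uniform on the unit sphere and independent of the amplitude $R_j\ge0$. The amplitude laws are unknown and need not have densities. Write $\mu_{jk}=\E R_j^{2k}$.

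For $m=1$, isotropy is symmetry. For $m=2$, it is uniformity of phase, and $P_i$ is a squared Hilbert envelope or wavelet power. For every $m$, it covers Gaussian rhythms $\sigma_j N(0,I_m)$ whose strength $\sigma_j$ varies randomly between windows.

Call the entrywise absolute value $|a_j|$ the \emph{profile} of source $j$. The matrix $A$ is \emph{admissible} if it has full column rank, has no zero entry, and has no two proportional profiles. For $r\le T$, the admissible matrices form an open set of full measure. Write $B\sim A$ if
\[
B=DA\Pi\Lambda,
\]
where $D$ is a diagonal matrix of signs, $\Pi$ is a permutation matrix, and $\Lambda$ is invertible and diagonal. The factors $\Pi$ and $\Lambda$ are the usual ICA ambiguities. The factor $D$ reverses the polarity of channels and cannot affect power. An admissible $A$ is \emph{identifiable} if every model \eqref{eq:model} with an admissible matrix $B$ and the same law of $P$ has $B\sim A$. The second model may have different source laws and a different number of sources.

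A set of real sequences is \emph{finite-dimensional} if there is a $d$ such that, for every $N$, its truncations to $N$ terms lie in a semialgebraic set of dimension at most $d$. A countable union of such sets is \emph{thin}. A random sequence whose finite segments have Lebesgue densities avoids any given thin set almost surely.

For estimation, normalize $\mu_{j1}=1$ and put $\theta=(A,(\mu_{j2},\mu_{j3},\mu_{j4})_{j\le r})$. Let $\psi(P)$ list the monomials in $P$ of degrees one to four. Then $\Psi(\theta)=\E\psi(P)$ is a polynomial map. Given independent windows $P^{(1)},\dots,P^{(n)}$ and a compact set $\Theta$, the PowerICA estimator is
\begin{equation}\label{eq:est}
\widehat\theta_n\in\arg\min_{\theta\in\Theta}\Big\|\frac1n\sum_{t=1}^n\psi(P^{(t)})-\Psi(\theta)\Big\|^2 .
\end{equation}
Since $\E(P_i\mid R_1,\dots,R_r)=\sum_j a_{ij}^2R_j^2$, a left inverse of $(a_{ij}^2)$ converts channel powers into conditionally unbiased estimates of source powers.

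\section{Theoretical results}\label{sec:theory}

The main result carries the classical identifiability theorem over to observations without phases.

\begin{theorem}[Identifiability from band power]\label{thm:main}
For each $T$ and $m$, there is a set $\mathcal E$ of amplitude laws with the following properties.
\begin{enumerate}
\item[(a)] Every law in $\mathcal E$ satisfies $\E e^{cR}<\infty$ for all $c$.
\item[(b)] The moment sequences $(\E R^{2k})_{k\ge1}$ of the laws in $\mathcal E$ form a thin set.
\item[(c)] Suppose that $A$ is admissible and at least one amplitude law lies outside $\mathcal E$. Then $A$ is identifiable if and only if at most one source is Gaussian.
\end{enumerate}
\end{theorem}

The proof is in Appendix~B. By (a), the hypothesis in (c) holds as soon as one source is Laplace, logistic or Student with finite variance, or is a Gaussian rhythm with Rayleigh, gamma or lognormal strength. The other sources may be bounded or discrete.

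The set $\mathcal E$ cannot be empty when $T\ge2$. If $r=2$ and $R_1=R_2=1$, then
\[
P_i=a_{i1}^2+a_{i2}^2+2a_{i1}a_{i2}\langle\omega_1,\omega_2\rangle .
\]
Exchanging the two entries of a row therefore leaves $P$ unchanged, an obstruction familiar from phase retrieval. For example, $\left(\begin{smallmatrix}1&2\\1&3\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&2\\3&1\end{smallmatrix}\right)$ are admissible and inequivalent, but they give the same powers.

Although the proof uses rare bursts and high moments, estimation generically needs neither.

\begin{theorem}[Four moments, strong consistency and asymptotic normality]\label{thm:est}
Let $2\le r\le T$. There is a nonzero polynomial $\Delta$, depending only on $(T,r,m)$, such that the following hold whenever $\Delta(\theta_0)\ne0$.
\begin{enumerate}
\item[(a)] The equation $\Psi(\theta)=\Psi(\theta_0)$ determines $\theta$ up to row signs, column signs and relabeling of the sources. The Jacobian $J=\nabla\Psi(\theta_0)$ has full column rank.
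\item[(b)] Let the true parameter $\theta_0$ be interior to $\Theta$. After alignment of signs and labels, $\widehat\theta_n\to\theta_0$ almost surely. If $V=\operatorname{Cov}\psi(P)$ is finite, then
\[
\sqrt n(\widehat\theta_n-\theta_0)\xrightarrow{d}N\big(0,(J^\top J)^{-1}J^\top VJ(J^\top J)^{-1}\big).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~C. The attainable values of $\theta$ have nonempty interior, even for Gaussian rhythms with three levels of strength. Thus Theorem~\ref{thm:est} also covers generic members of simple light-tailed families.

Recordings contain noise and may have more sources than channels. Consider
\begin{equation}\label{eq:noise}
Z_i=\sum_{j=1}^r a_{ij}S_j+\varepsilon_i,\qquad(\varepsilon_1,\dots,\varepsilon_T)\sim N(0,\Gamma\otimes I_m),
\end{equation}
where the noise is independent of the sources and $\Gamma\succeq0$ is unknown. Let $z\in\R^T$ collect the first coordinates of $Z_1,\dots,Z_T$. This is the signed signal that ordinary ICA would observe.

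\begin{theorem}[Noise and arbitrarily many sources]\label{thm:over}
Consider models \eqref{eq:noise} with $T\ge2$, any $r$, nonzero and pairwise nonproportional profiles, and sources having all moments. Suppose that $a_1$ has no zero entry. Suppose also that $\mu_{11},\mu_{12},\dots$ are algebraically independent over the field generated by $A$, $\Gamma$ and the other $\mu_{jk}$. Then any such model with the same law of $P$ has, after one change of channel polarities, the same joint moments of $z$. If the true sources have some exponential moment, the laws of $z$ agree.
\end{theorem}

The proof is in Appendix~D. With everything else fixed, the algebraic hypothesis holds almost surely for a random first amplitude law whose finite moment vectors have densities. Identifiability questions then reduce to those of noisy or overcomplete linear ICA (Eriksson and Koivunen, 2004; Wang and Seigal, 2024).

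We now return to transformations. Let $T_\lambda(x)=(x^\lambda-1)/\lambda$, with $T_0=\log$.

\begin{proposition}[No Box--Cox scale linearizes band power]\label{prop:no}
In model \eqref{eq:model}, let $r=T\ge2$ and let $A$ be admissible. Suppose that the sources have bounded, positive, continuous densities and positive excess kurtosis, that is, $(1+2/m)\mu_{j1}^2<\mu_{j2}<\infty$. Then for no $\lambda\in\R^T$ is $(T_{\lambda_i}(P_i))_{i\le T}$ an invertible linear mixture of independent variables.
\end{proposition}

For these data, the AdaptICA model can only be an approximation. An unknown measurement scale can nevertheless be identified, without any parametric form, once model \eqref{eq:model} is used.

\begin{theorem}[Unknown monotone distortions]\label{thm:rank}
Let $r=T\ge3$. Consider models \eqref{eq:model} in which $A$ and $A^{-\top}$ are admissible and the source densities $g_j(\|s\|^2)$ are positive and real analytic on $\R^m$. There is a thin set $\mathcal E'$ with the following property. Suppose that the Taylor sequence at zero of some $g_j/g_j(0)$ lies outside $\mathcal E'$. If the $h_i$ are increasing homeomorphisms of $[0,\infty)$ and $(h_i(P_i))_{i\le T}$ has the law of the powers in another such model, then every $h_i$ is linear.
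\end{theorem}

Both results are proved in Appendix~E. If Theorem~\ref{thm:main} also gives identifiability, then within this class the copula of the powers determines $A$ up to row scaling, column scaling and column order.

\section{Conclusion and Future directions}\label{sec:end}

Interference prevents band power from being a linear mixture, but it also records the relative signs of the mixing coefficients. Outside a thin set of source laws, this information identifies the whole mixing matrix up to channel polarity and the usual ICA ambiguities.

We have not determined the smallest exceptional set. Theorem~\ref{thm:main} does not decide a prescribed model in which every amplitude has all exponential moments, and Theorems~\ref{thm:est}--\ref{thm:rank} are generic statements. Isotropy is an idealization for long windows when the spectrum is not flat within the band. Finally, the criterion \eqref{eq:est} is nonconvex. Its efficient computation and its performance on recordings remain to be studied.

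\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Abdalla, P., de Dios Pont, J., Ramos, J. P. G., and Taylor, M. A. (2026). Stable phase retrieval for spans of independent random variables. arXiv:2607.06693.

Achard, S. and Jutten, C. (2005). Identifiability of post-nonlinear mixtures. \emph{IEEE Signal Process. Lett.} 12.

Balan, R., Casazza, P., and Edidin, D. (2006). On signal reconstruction without phase. \emph{Appl. Comput. Harmon. Anal.} 20.

Comon, P. (1994). Independent component analysis, a new concept? \emph{Signal Processing} 36.

Eriksson, J. and Koivunen, V. (2004). Identifiability, separability, and uniqueness of linear ICA models. \emph{IEEE Signal Process. Lett.} 11.

Forr\'e, P. (2026). Foundations of independent component analysis. arXiv:2608.13229.

Foss, S. and Korshunov, D. (2007). Lower limits and equivalences for convolution tails. \emph{Ann. Probab.} 35.

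Gabor, D. (1948). A new microscopic principle. \emph{Nature} 161.

Hoyer, P., Janzing, D., Mooij, J., Peters, J., and Sch\"olkopf, B. (2009). Nonlinear causal discovery with additive noise models. \emph{NIPS} 21.

Jalili, L., Liu, J., Calhoun, V. D., and Lin, L.-H. (2026). AdaptICA: Data-adaptive transformation learning for independent component analysis. arXiv preprint.

Lyu, Q. and Fu, X. (2022). Provable subspace identification under post-nonlinear mixtures. arXiv:2210.07532.

Sabbagh, D., Ablin, P., Varoquaux, G., Gramfort, A., and Engemann, D. A. (2019). Manifold-regression to predict from MEG/EEG brain signals without source modeling. arXiv:1906.02687.

Taleb, A. and Jutten, C. (1999). Source separation in post-nonlinear mixtures. \emph{IEEE Trans. Signal Process.} 47.

Wang, K. and Seigal, A. (2024). Identifiability of overcomplete independent component analysis. arXiv:2401.14709.

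Zhang, K. and Hyv\"arinen, A. (2009). On the identifiability of the post-nonlinear causal model. \emph{UAI}; arXiv:1205.2599.
\par}

\appendix
\section*{Supplemental Material}

\section{Notation and supporting lemmas}

The competing model has matrix $B$ with columns $b_l$, and its other quantities carry tildes. Let $s_k$ be the first coordinate of $S_k$. For a source $j$, put
\[
N_{ij}=Z_i-a_{ij}S_j,\qquad \xi_j=\big(\operatorname{sign}(a_{ij})\langle\omega_j,N_{ij}\rangle\big)_{i\le T}.
\]
In model \eqref{eq:model}, isotropy shows that $\xi_j$ has the law of $\operatorname{diag}(\operatorname{sign}a_j)\sum_{k\ne j}a_ks_k$. Thus $\xi_j$ is symmetric. If $A$ is admissible, $\xi_j$ lies in a subspace that does not contain $|a_j|$. The \emph{hologram} of source $j$ consists of the line spanned by $|a_j|$ and the law of $\xi_j$ modulo that line.

We use the classical theorem in the following form (Comon, 1994, Theorem~11). Suppose that $s$ and $Cs$ both have independent, nonconstant components of finite variance, $C$ is invertible, and at most one component of $s$ is Gaussian. Then $C$ is a permutation matrix times a diagonal matrix.

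\begin{lemma}[One hologram suffices]\label{lem:one}
Suppose that two admissible models have the same $\E P$ and a common hologram. If the first has at most one Gaussian source, then $A\sim B$.
\end{lemma}

\begin{proof}
Relabel and rescale so that the hologram belongs to the first source in each model and $|a_1|=|b_1|$. Divide row $i$ of $A$ by $a_{i1}$ and row $i$ of $B$ by $b_{i1}$. The hypotheses are preserved, and now $a_1=b_1=\one$.

Write $\xi=\xi_1$ and $\tilde\xi=\tilde\xi_1$, and let $\pi$ be the orthogonal projection onto $\one^\perp$. There are linear forms $\ell,\tilde\ell$ such that $\xi=\pi\xi+\one\ell(\pi\xi)$ and $\tilde\xi=\pi\tilde\xi+\one\tilde\ell(\pi\tilde\xi)$. Since $\pi\xi\overset d=\pi\tilde\xi$,
\[
\tilde\xi\overset d=\xi+\one\gamma,\qquad\gamma=(\tilde\ell-\ell)(\pi\xi).
\]
Equality of mean powers gives $\E s_1^2+\E\xi_i^2=\E\tilde s_1^2+\E(\xi_i+\gamma)^2$ for every coordinate $\xi_i$ of $\xi$. Hence $\E(\gamma\xi_i)$ does not depend on $i$, so $\E(\gamma\pi\xi)=0$. As $\gamma$ is linear in $\pi\xi$, we get $\E\gamma^2=0$.

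Therefore $\sum_{k\ge2}a_ks_k\overset d=\sum_{l\ge2}b_l\tilde s_l$. The two sets of columns span the same space, namely the range of the covariance matrix. The classical theorem, applied in that space, finishes the proof.
\end{proof}

When the moments exist, put $M_d(\tau)=\E(\tau^\top P)^d$. This is a polynomial with rational coefficients in $\tau$, $A$, the $\mu_{jk}$ and, in model \eqref{eq:noise}, $\Gamma$. The moments enter through products $\prod_j\mu_{jk_j}$ with $\sum_jk_j\le d$, where $\mu_{j0}=1$. We also evaluate such polynomials at values that are not the moments of any law, and we keep the symbol $\E$ when doing so.

Expand $\tau^\top P=R_j^2L_j+2R_jH_j+Q_j$, where
\[
L_j=\sum_i\tau_ia_{ij}^2,\qquad H_j=\sum_i\tau_ia_{ij}\langle\omega_j,N_{ij}\rangle,\qquad Q_j=\sum_i\tau_i\|N_{ij}\|^2 .
\]
With $x_i=\tau_i|a_{ij}|$, we have $L_j=x^\top|a_j|$ and $H_j=x^\top\xi_j$. The pair $(H_j,Q_j)$ is independent of $R_j$. For $p\le k$, the multinomial theorem gives
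\begin{equation}\label{eq:C}
C_{j,k,p}:=\frac{\partial M_{k+p}}{\partial\mu_{jk}}
=\sum_{e=0}^p\frac{4^e(k+p)!}{(k-e)!\,(2e)!\,(p-e)!}\,L_j^{k-e}\,\E\big(H_j^{2e}Q_j^{p-e}\big).
\end{equation}
Say that $(j,l)$ \emph{matches to order $q$} if $L_j=\tilde L_l$ and $\E H_j^{2p}=\E\tilde H_l^{2p}$ on $\{L_j=0\}$ for all $p\le q$.

\begin{lemma}[Separation of high powers]\label{lem:sep}
Let $\ell_1,\dots,\ell_s$ be nonzero, pairwise nonproportional linear forms. Let $\deg F_j\le d$ and $e\ge s(d+1)$. If $\sum_j\ell_j^eF_j=0$, then every $F_j=0$.
\end{lemma}

\begin{proof}
Suppose that $F_1\ne0$. For each $j\ne1$, choose $v_j$ with $\ell_j(v_j)=0$ and $\ell_1(v_j)\ne0$. The operator $\prod_{j\ne1}\partial_{v_j}^{d+1}$ annihilates every term but the first. Each differentiation lowers the exact power of $\ell_1$ dividing the first term by one. There are fewer than $e$ differentiations, so that term survives, a contradiction.
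\end{proof}

Set $k_0(q)=(r+\tilde r+T+1)(2q+2)$.

\begin{lemma}[Linearized moment equations]\label{lem:lin}
Suppose that the profiles are nonzero and pairwise nonproportional within each model, and that proportional profiles from different models are equal. Let $k\ge k_0(q)$. Given numbers $c_{js}$ and $\tilde c_{ls}$, put
\[
X_{jp}=\sum_{s=0}^pc_{js}C_{j,k+s,p-s},
\]
and define $\tilde X_{lp}$ likewise. Suppose that $\sum_jX_{jp}=\sum_l\tilde X_{lp}$ for $0\le p\le q$, and that the numbers $c_{j0},\tilde c_{l0}$ are not all zero. Then some pair $(j,l)$ matches to order $q$ and satisfies $c_{j0}=\tilde c_{l0}\ne0$ and $X_{jp}=\tilde X_{lp}$ for all $p\le q$.
\end{lemma}

\begin{proof}
By \eqref{eq:C}, $C_{j,k+s,p-s}$ is divisible by $L_j^{k-p+2s}$. Hence $X_{jp}$ is $L_j^{k-p}$ times a polynomial of degree $2p$. By Lemma~\ref{lem:sep}, the equations hold separately for each distinct linear form.

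Since $X_{j0}=c_{j0}L_j^k$, the case $p=0$ gives a pair with $L_j=\tilde L_l$ and $c_{j0}=\tilde c_{l0}\ne0$. For this pair, $X_{jp}=\tilde X_{lp}$ for all $p\le q$. Divide by $L_j^{k-p}$ and restrict to $L_j=0$. Only the terms with $s=0$ and $e=p$ remain, and they give $\E H_j^{2p}=\E\tilde H_l^{2p}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

Two Gaussian sources, scaled to equal variance, can be rotated without changing the law of $P$. Small rotations preserve admissibility and produce infinitely many column directions. This proves necessity in (c).

For sufficiency, consider two admissible models with the same law of $\rho=(\|Z_i\|)_{i\le T}$, the first having at most one Gaussian source. By Lemma~\ref{lem:one}, it is enough to find a common hologram.

Choose $u\in(0,\infty)^T$ and rescale the sources so that $u^\top|a_j|=u^\top|b_l|=1$. Put $Y=u^\top\rho$ and $V_j=\sum_{k\ne j}R_k$. Then
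\begin{equation}\label{eq:burst}
|Y-R_j|\le V_j,\qquad \rho-R_j|a_j|\longrightarrow\xi_j\quad\text{as }R_j\to\infty,
\end{equation}
where the limit is taken with $\omega_j$ and the other sources fixed.

Let $\kappa_j=\sup\{c\ge0:\E e^{cR_j}<\infty\}$, and define $\kappa$ in the same way for $Y$. Independence and \eqref{eq:burst} give
\[
\kappa=\min_j\kappa_j=\min_l\tilde\kappa_l .
\]
The rescaling divides the original $\kappa_j$ by the original $u^\top|a_j|$. Since the profiles are nonproportional, we may choose $u$ so that the finite nonzero $\kappa_j$ are distinct within each model. For a normalized profile $\alpha$, put $\pi_\alpha x=x-(u^\top x)\alpha$. As $R_j\to\infty$, \eqref{eq:burst} shows that $\pi_\alpha\rho\to\pi_\alpha\xi_j$ if $\alpha=|a_j|$, and that $\|\pi_\alpha\rho\|\to\infty$ otherwise.

\paragraph{Case 1: $\kappa=0$.}
Let $v_n(y)=\exp\{\min(y,t_n)/n^2\}-1$. Choose $t_n$ so that
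\[
\sum_j\E v_n(R_j)+\sum_l\E v_n(\tilde R_l)=1/n .
\]
This is possible because the left side grows continuously from $0$ to $\infty$ with $t_n$. Pass to a subsequence along which $n\E v_n(R_j)\to p_j$ and $n\E v_n(\tilde R_l)\to\tilde p_l$. These limits sum to one. The function $1+v_n$ is nondecreasing and submultiplicative, and $Y\le\sum_jR_j$. Hence
\begin{equation}\label{eq:upper}
\limsup_n n\E v_n(Y)\le\lim_n n\Big[\prod_j\{1+\E v_n(R_j)\}-1\Big]=\sum_jp_j .
\end{equation}
For fixed $K$, the events $\Omega_j=\{V_j\le K<R_j\}$ are disjoint. On $\Omega_j$,
\[
|v_n(Y)-v_n(R_j)|\le\{1+v_n(R_j)\}(e^{K/n^2}-1),
\]
and the right side has expectation $o(1/n)$. Also $nv_n\to0$ uniformly on bounded sets. The law of $R_j$ weighted by $nv_n$ therefore has limiting mass $p_j$, all of which escapes to infinity. For continuous $f$ of compact support, independence and dominated convergence give
\begin{align*}
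n\E[v_n(Y)f(\pi_\alpha\rho);\Omega_j]&\to 1\{|a_j|=\alpha\}\,p_j\,\E[f(\pi_\alpha\xi_j);V_j\le K],\\
n\E[v_n(Y);\Omega_j]&\to p_j\Pr(V_j\le K).
\end{align*}
By \eqref{eq:upper}, the limiting weight outside $\bigcup_j\Omega_j$ is at most $\sum_jp_j\Pr(V_j>K)$. Letting $K\to\infty$ yields
\[
n\E[v_n(Y)f(\pi_\alpha\rho)]\to\sum_{j:|a_j|=\alpha}p_j\,\E f(\pi_\alpha\xi_j).
\]
The left side is the same in both models, and the sum has at most one term. Take $\alpha$ to be a profile, from either model, whose weight is positive. The two limiting measures are then equal and nonzero. Normalizing them gives a common hologram.

\paragraph{Case 2: $0<\kappa<\infty$.}
In each model, give the label $1$ to the unique source attaining $\kappa$. Let
\[
w_n(y)=\exp\{\kappa y+(t_n-|y-t_n|)/n\}.
\]
For $y\le t_n$ this equals $e^{(\kappa+1/n)y}$, so we can choose $t_n$ with $\E w_n(Y)\ge n$. The number $d_n=\E w_n(R_1)$ is finite, because $w_n(y)=O(e^{(\kappa-1/n)y})$ for fixed $n$. By \eqref{eq:burst},
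\[
\Big|\log\frac{w_n(Y)}{w_n(R_1)}-\kappa(Y-R_1)\Big|\le\frac{V_1}n,\qquad
\frac{w_n(Y)}{w_n(R_1)}\le e^{(\kappa+1/n)V_1}.
\]
Uniqueness of the minimum gives $\E e^{(\kappa+\delta)V_1}<\infty$ for some $\delta>0$. It follows that $d_n\to\infty$. Since $w_n(y)\le e^{(\kappa+1)y}$, the law of $R_1$ weighted by $w_n/d_n$ escapes to infinity. Dominated convergence now gives $\E w_n(Y)/d_n\to\E e^{\kappa u^\top\xi_1}$. In the same way, for continuous $f$ of compact support,
\[
\frac{\E[w_n(Y)f(\pi_\alpha\rho)]}{\E w_n(Y)}\to
1\{|a_1|=\alpha\}\,\frac{\E[e^{\kappa u^\top\xi_1}f(\pi_\alpha\xi_1)]}{\E e^{\kappa u^\top\xi_1}} .
\]
The same limit holds for the other model. Thus $|a_1|=|b_1|=:\alpha$, and the two tilted laws agree.

Because $\xi_1$ lies in a subspace not containing $\alpha$, we have $u^\top\xi_1=\ell(\pi_\alpha\xi_1)$ for a linear form $\ell$. Define $\tilde\ell$ likewise. The law of $\pi_\alpha\tilde\xi_1$ then has a density proportional to $e^{\kappa(\ell-\tilde\ell)}$ with respect to the law of $\pi_\alpha\xi_1$. Both laws are symmetric, so this density is almost surely even, and hence constant. The holograms coincide.

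\paragraph{Case 3: $\kappa=\infty$.}
Every amplitude in both models has all exponential moments, and we take $u=\one$. Suppose that for every $q$ some pair matches to order $q$. There are finitely many pairs, so one pair matches to all orders. For that pair and every $x\perp|a_j|$, the variables $x^\top\xi_j$ and $x^\top\tilde\xi_l$ have equal even moments and zero odd moments. They are determined by their moments, so the Cram\'er--Wold theorem gives a common hologram. Consequently, if $A\not\sim B$, there is a $q$ for which no pair matches to order $q$.

Consider all pairs of normalized admissible models that have $\kappa=\infty$, the same law of $P$, and no match to order $q$. Let $\mathcal E_q$ consist of the amplitude laws occurring in these pairs, together with their rescalings. Put $\mathcal E=\bigcup_q\mathcal E_q$. We have proved (a) and (c).

To prove (b), fix $q$, $r$, $\tilde r$ and $N\ge k_0(q)$. Let $\mathcal V_N$ be the set of real tuples $(A,B,\mu,\tilde\mu)$, with moments listed up to order $N+q$, that satisfy three conditions:
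\begin{itemize}
\item $A$ and $B$ are admissible and normalized;
\item $M_d=\tilde M_d$ for all $d\le N+q$;
\item no pair matches to order $q$.
\end{itemize}
This set is semialgebraic. We claim that two of its points that agree in $A$, $B$ and the moments of order below $k_0(q)$ agree up to order $N$.

Otherwise, let $k\in[k_0(q),N]$ be the first order at which they differ. For $p\le q<k$, the polynomial $M_{k+p}$ is affine in the moments of order at least $k$. Its coefficients $C_{j,k+s,p-s}$ involve only moments of order at most $q$, so they are the same at both points. Subtracting the equations at the two points gives the hypothesis of Lemma~\ref{lem:lin}, where $c_{js}$ and $\tilde c_{ls}$ are the differences of $\mu_{j,k+s}$ and $\tilde\mu_{l,k+s}$. Some pair then matches to order $q$, a contradiction.

The truncation of $\mathcal V_N$ to order $N$ therefore projects injectively to at most $2T^2+2Tk_0(q)$ coordinates. Its dimension is at most this number, which does not depend on $N$. Rescaling an amplitude adds at most one dimension, and $r,\tilde r\le T$. Hence the moment sequences of $\mathcal E_q$ form a finite-dimensional set. \qed

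\section{Proof of Theorem~\ref{thm:est}}

With $\mu_{j1}=1$, direct expansion gives
\begin{equation}\label{eq:cov}
\operatorname{Cov}(P_i,P_k)=\sum_ja_{ij}^2a_{kj}^2\Big(\mu_{j2}-1-\frac2m\Big)+\frac2m\Big(\sum_ja_{ij}a_{kj}\Big)^2 .
\end{equation}

\paragraph{Step 1: moments up to order three.}
We show that these moments have generic Jacobian rank $Tr+2r$ in $(A,\mu_{\cdot2},\mu_{\cdot3})$. By rescaling columns, we may instead fix $a_{jj}=1$ and leave $\mu_{j1}>0$ free. Write the first $r$ rows as $I+\epsilon F$, where $F$ has zero diagonal, and put $v_j=\mu_{j2}-\mu_{j1}^2$. Consider the $Tr+2r$ functions
\begin{align*}
&\E P_i^p &&(i\le r,\ p=1,2,3),\\
&\epsilon^{-2}\operatorname{Cov}(P_i^p,P_k)&&(i<k\le r,\ p=1,2),\\
&\operatorname{Cov}(P_i,P_k)&&(k\le r<i).
\end{align*}
They are polynomials in $\epsilon$, because the terms of orders zero and one in the second group of covariances vanish by independence and symmetry. At $\epsilon=0$, the first group equals $\mu_{ip}$ and the third equals $a_{ik}^2v_k$. With $x=F_{ik}$ and $y=F_{ki}$, the second group equals
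\begin{align*}
&v_kx^2+\tfrac4m\mu_{i1}\mu_{k1}xy+v_iy^2,\\
&(2+\tfrac4m)\mu_{i1}v_kx^2+\tfrac8m\mu_{i2}\mu_{k1}xy+(\mu_{i3}-\mu_{i2}\mu_{i1})y^2 .
\end{align*}
These quadratic forms are generically nonproportional, since $\mu_{i3}$ occurs in only one coefficient. Their Jacobian in $(x,y)$ is therefore not identically zero. The full Jacobian at $\epsilon=0$ is block triangular with generically invertible blocks. It remains invertible for small $\epsilon\ne0$, which proves the claim.

Return to the normalization $\mu_{j1}=1$. The derivatives $\partial M_4/\partial\mu_{j4}=L_j^4$ are generically linearly independent. Hence $J$ generically has full column rank.

\paragraph{Step 2: uniqueness.}
Let $\theta$ have algebraically independent complex coordinates, and suppose that $\Psi(\tilde\theta)=\Psi(\theta)$. By Step~1, the power moments up to order three generate a field of transcendence degree $Tr+2r$. This field lies in both $\mathbb Q(A,\mu_{\cdot2},\mu_{\cdot3})$ and $\mathbb Q(B,\tilde\mu_{\cdot2},\tilde\mu_{\cdot3})$. The $Tr+2r$ generators of the latter are therefore algebraically independent, and they are algebraic over the former.

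Extend $\partial/\partial\mu_{j4}$ to a derivation $\partial$ of $\mathbb C$. It annihilates both fields. Applying it to $M_4=\tilde M_4$ gives
\[
L_j^4=\sum_l(\partial\tilde\mu_{l4})\,\tilde L_l^4 .
\]
The $\tilde L_l$ are linearly independent, because the entries of $B$ are algebraically independent. Comparing Hessian ranks shows that exactly one term on the right is nonzero. After relabeling, $L_j$ and $\tilde L_j$ are proportional for every $j$. The equation $M_1=\tilde M_1$ reads $\sum_jL_j=\sum_j\tilde L_j$, so they are equal. Thus $b_{ij}=\sigma_{ij}a_{ij}$ for signs $\sigma_{ij}$.

The matrix $(a_{ij}^4)$ has rank $r$, so \eqref{eq:cov} with $i=k$ gives $\tilde\mu_{j2}=\mu_{j2}$. For $i\ne k$, it then gives
\[
\sum_j\sigma_{ij}\sigma_{kj}a_{ij}a_{kj}=\pm\sum_ja_{ij}a_{kj}.
\]
By algebraic independence, $\sigma_{ij}\sigma_{kj}$ does not depend on $j$. Hence $\sigma_{ij}$ is a row sign times a column sign. Linear independence of the $L_j^3$ and of the $L_j^4$ identifies the remaining moments.

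By Chevalley's theorem, the parameters at which uniqueness fails form a constructible set defined over $\mathbb Q$. This set contains no point with algebraically independent coordinates, so it lies in the zero set of a nonzero polynomial. Let $\Delta$ be the product of that polynomial and a nonzero maximal minor of $J$. This proves (a).

\paragraph{Step 3: asymptotics.}
Write $\bar\psi_n$ for the sample mean in \eqref{eq:est}. By the strong law,
\[
\|\Psi(\widehat\theta_n)-\Psi(\theta_0)\|\le2\|\bar\psi_n-\Psi(\theta_0)\|\to0\quad\text{almost surely}.
\]
Compactness and (a) give convergence after alignment. If $V$ is finite, the same inequality and the full rank of $J$ give $\widehat\theta_n-\theta_0=O_p(n^{-1/2})$. The first-order condition then yields
\[
\widehat\theta_n-\theta_0=(J^\top J)^{-1}J^\top\{\bar\psi_n-\Psi(\theta_0)\}+o_p(n^{-1/2}),
\]
and the central limit theorem proves (b). \qed

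\section{Proof of Theorem~\ref{thm:over}}

Rescale the columns of $B$ so that proportional profiles in the two models are equal. Choose a transcendence basis of $\R$ over $\mathbb Q$ that contains all the $\mu_{1k}$ and a transcendence basis for the field of the other true parameters. Let $\partial_k$ be the derivation of $\R$ given by differentiation with respect to the basis element $\mu_{1k}$. Each real number is algebraic over finitely many basis elements, so all but finitely many $\partial_k$ annihilate it.

Fix $q$. For large $k$, $\partial_k$ annihilates $A$, $B$, $\Gamma$, $\tilde\Gamma$ and all moments of order below $k_0(q)$ in both models. Let $k'\le k$ be the least order of a moment that it does not annihilate. Apply $\partial_k$ to $M_{k'+p}=\tilde M_{k'+p}$ for $p\le q$, and use Lemma~\ref{lem:lin}. The only true moment with a nonzero derivative is $\mu_{1k}$, so $k'=k$ and $j=1$. Give the label $1$ to the unique competing source with $\tilde L_l=L_1$. The lemma gives
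\begin{equation}\label{eq:full}
C_{1,k,p}=\sum_{s=0}^p\tilde c_s\,\tilde C_{1,k+s,p-s}\quad(p\le q),\qquad
\tilde c_s=\partial_k\tilde\mu_{1,k+s},\quad\tilde c_0=1 .
\end{equation}

Fix $\tau$ with $L_1(\tau)=1$ and let $k\to\infty$. By \eqref{eq:C},
\[
k^{-2p}C_{1,k,p}\to f_p(\tau):=\E(2H_1)^{2p}/(2p)!,
\]
and likewise in the other model. Induction on $p$ in \eqref{eq:full} shows that $k^{-2p}\tilde c_p$ converges to a number $x_p$, and that $f_p=\sum_{s\le p}x_s\tilde f_{p-s}$. The $x_p$ do not depend on $\tau$, and $q$ is arbitrary. Thus the formal moment generating functions of $H_1$ and $\tilde H_1$ have a ratio that does not depend on $\tau\in\{L_1=1\}$.

Change polarities so that $a_1=b_1=\alpha$ has positive entries. By isotropy, $z$ has the law of $\xi_1$ plus an independent random multiple of $\alpha$, and the same holds for $\tilde z$. It follows that the difference between the $d$th cumulants of $t^\top z$ and $t^\top\tilde z$ is constant on $\{t^\top\alpha=1\}$. By homogeneity, this difference equals $c_d(t^\top\alpha)^d$ for all $t$.

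The vectors $Z_1$ and $\tilde Z_1$ are isotropic and have equally distributed norms, so $z_1\overset d=\tilde z_1$. Taking $t=(1,0,\dots,0)^\top$ gives $c_d=0$. All joint cumulants, and hence all joint moments, agree. An exponential moment makes the law determinate. \qed

\section{Proofs of Proposition~\ref{prop:no} and Theorem~\ref{thm:rank}}

Put $\nu=m/2$ and $W=A^{-1}$. If the sources have positive continuous densities $g_j(\|s\|^2)$, polar coordinates show that the density of $P$ is proportional to $G(x)\prod_ix_i^{\nu-1}$, where
\begin{equation}\label{eq:G}
G(x)=\E\prod_j\frac{g_j\big(\|\sum_iw_{ji}\sqrt{x_i}\,\zeta_i\|^2\big)}{g_j(0)}
\end{equation}
and the $\zeta_i$ are independent uniform unit vectors. The function $G$ is positive and continuous on $[0,\infty)^T$.

\begin{proof}[Proof of Proposition~\ref{prop:no}]
By \eqref{eq:cov}, all the powers are positively correlated. Every subvector of $(Z_1,\dots,Z_T)$ has a bounded density, since it is an invertible image of some of the sources plus an independent term. Together with \eqref{eq:G}, this shows that for $t$ with nonpositive entries,
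\begin{equation}\label{eq:neg}
\E\prod_iP_i^{t_i}<\infty\quad\Longleftrightarrow\quad t_i>-\nu\text{ for all }i .
\end{equation}
Suppose that $Y=(T_{\lambda_i}(P_i))_i=BU$, where $B$ is invertible and $U$ has independent components.

First let $\lambda=0$. The boundary of $\{t:\E e^{t^\top Y}<\infty\}$ lies in finitely many hyperplanes normal to columns of $B$. By \eqref{eq:neg}, it contains an open piece of each hyperplane $t_i=-\nu$. So each coordinate vector is proportional to a column of $B$. The powers are then independent, a contradiction.

Now let $\lambda_i\ne0$ for some $i$. The support of $Y$ is a box with a facet on which $y_i$ is constant. The support of $U$ is a convex product set, and hence also a box. Comparing facets shows that $Y_i$ is a multiple of one component of $U$. Two such channels would be independent, so every other channel $k$ has $\lambda_k=0$. Thus $P_k=e^{cY_i}\Xi$, where $\Xi>0$ is independent of $P_i$. Positive correlation forces $c>0$.

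If $\lambda_i<0$, then \eqref{eq:G} gives $\E e^{-\delta cY_i}=\infty$ for every $\delta>0$. This contradicts \eqref{eq:neg} for $P_k$.

If $\lambda_i>0$, let $\bar F(x)=\Pr(P_i>x)>0$. Symmetry of $N_{ij}$ gives $\Pr(|a_{ij}|R_j>y)\le2\bar F(y^2)$. A union bound then gives $\Pr(P_k>y)\le2T\bar F(c'y)$ for some $c'>0$. If $v$ is a median of $\Xi$, we also have $\Pr(P_k>ve^{cT_{\lambda_i}(x)})\ge\bar F(x)/2$. Hence $\bar F(x^2)\ge\bar F(x)/(4T)$ for large $x$. Iteration gives $\bar F(x^{2^n})\ge(4T)^{-n}\bar F(x)$, which contradicts Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
\emph{Step 1: the distortions are analytic.}
The function $G$ is analytic and even in each $\sqrt{x_i}$, so it is analytic on $[0,\infty)^T$. Let $e_i$ be the $i$th coordinate vector, and put $I_i(x)=\int_0^xy^{\nu-1}G(ye_i)\,dy$. As $\delta\downarrow0$,
\[
\frac{\Pr(P_i\le x,\ P_k\le\delta\text{ for }k\ne i)}{\Pr(P_i\le1,\ P_k\le\delta\text{ for }k\ne i)}\to\frac{I_i(x)}{I_i(1)} .
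\]
Computing the same limit in the other model shows that $\tilde I_i\circ h_i$ is a constant multiple of $I_i$. Both $I_i^{1/\nu}$ and $\tilde I_i^{1/\nu}$ are analytic with positive derivative on $[0,\infty)$. Hence so is $h_i$.

Rescale the rows of $B$ so that $h_i(x)=x(1+\sum_{d\ge1}\eta_{id}x^d)$ near zero. Rescale the sources so that the rows of $W$ and $\tilde W$ have unit norm. Equality of densities now reads
\begin{equation}\label{eq:pull}
G=\mathcal H\tilde G,\qquad
(\mathcal HF)(x)=F(h(x))\prod_i\Big(\frac{h_i(x_i)}{x_i}\Big)^{\nu-1}h_i'(x_i).
\end{equation}
If some $h_i$ is nonlinear, analyticity gives a least $q\ge1$ for which some $\eta_{iq}\ne0$.

\emph{Step 2: reduction to the moment polynomials.}
Let $(\nu)_k$ denote the rising factorial. For the rest of the proof, define $\mu_{jk}$ by
\[
\frac{g_j(y)}{g_j(0)}=\sum_{k\ge0}\frac{\mu_{jk}\,y^k}{4^kk!\,(\nu)_k},
\]
and form $M_d$ and $L_j$ from these numbers and the matrix $W^\top$. Let $\mathcal B$ be the linear map on formal series that sends $\prod_ix_i^{\gamma_i}$ to $\prod_i(\nu)_{\gamma_i}\tau_i^{\gamma_i}$. Then
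\begin{equation}\label{eq:borel}
\mathcal BG=\sum_{d\ge0}\frac{M_d(\tau)}{4^dd!}.
\end{equation}
To see this, suppose first that the $\mu_{jk}$ are the moments of bounded sources. Then $g_j(\|t\|^2)/g_j(0)$ is the moment generating function of source $j$. Formula \eqref{eq:G} becomes $\E\exp\sum_i\sqrt{x_i}\langle\zeta_i,Z_i\rangle$ for the mixture with matrix $W^\top$, and averaging over the $\zeta_i$ gives \eqref{eq:borel}. In each degree this is a polynomial identity that holds on an open set, so it holds for all values of the $\mu_{jk}$.

Evaluation on monomials shows that
\begin{equation}\label{eq:op}
\mathcal B\mathcal H\mathcal B^{-1}=\mathrm{Id}+\mathcal D+\cdots,\qquad
\mathcal D=\sum_i\eta_{iq}\,\tau_i^q\,(\tau_i\partial_{\tau_i}+\nu)_{q+1},
\end{equation}
where the omitted terms raise the degree by more than $q$.

\emph{Step 3: finite dimension.}
Fix $q$ and $N\ge k_0(q)$. Consider the tuples $(W,\tilde W,\mu,\tilde\mu,\eta)$, listed up to order $N+q$, in which $W^\top$ and $\tilde W^\top$ are admissible and normalized, the first nonzero order of $\eta$ is $q$, and \eqref{eq:pull} holds through degree $N+q$. They form a semialgebraic set. Suppose that two of its points have the same matrices and first differ at an order $k\in[k_0(q),N]$.

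Subtract their equations and apply $\mathcal B$. The change in $\mathcal H$ contributes a sum of terms, each divisible by some $\tau_i^k$. In degree $k$ we obtain
\[
\sum_jc_jL_j^k=\sum_l\tilde c_l\tilde L_l^k+\sum_id_i\tau_i^k,
\]
where $c_j$, $\tilde c_l$ and $d_i$ are nonzero constants times the changes in $\mu_{jk}$, $\tilde\mu_{lk}$ and $\eta_{ik}$. No $\tau_i$ is proportional to any $L_j$ or $\tilde L_l$. By Lemma~\ref{lem:sep}, all $d_i=0$ and some $\tilde c_l\ne0$. For this $l$, write $L=\tilde L_l=\sum_i\beta_i\tau_i$, where every $\beta_i>0$.

Now consider degree $k+q$. By \eqref{eq:C}, the change in $M_{k+q}$ is a sum of multiples of the $L_j^{k-q}$, and likewise for $\tilde M_{k+q}$. By \eqref{eq:op}, the only other terms are $\sum_{l'}\tilde c_{l'}\mathcal D\tilde L_{l'}^k$ and multiples of the $\tau_i^k$. Apply Lemma~\ref{lem:sep} with $e=k-q-1$ and $d=2q+1$. It shows that $\mathcal DL^k$ is divisible by $L^{k-q}$. On the other hand,
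\[
\mathcal DL^k\equiv k(k-1)\cdots(k-q)\,L^{k-q-1}\sum_i\eta_{iq}\beta_i^{q+1}\tau_i^{2q+1}\pmod{L^{k-q}} .
\]
Put $y_i=\beta_i\tau_i$ and $\chi_i=\eta_{iq}\beta_i^{-q}$. Then $\sum_i\chi_iy_i^{2q+1}=0$ whenever $\sum_iy_i=0$. Taking $y=e_i-e_{i'}$ shows that the $\chi_i$ are all equal. Taking $y=e_1+e_2-2e_3$ shows that they vanish. This contradicts the choice of $q$.

Thus the matrices and the coefficients of order below $k_0(q)$ determine all coefficients up to order $N$. As in Appendix~B, the Taylor sequences that occur for a given $q$, together with their rescalings, form a finite-dimensional set. Let $\mathcal E'$ be the union of these sets over $q$. If some $h_i$ is nonlinear, the Taylor sequence of every source lies in $\mathcal E'$.
\end{proof}

\end{document}
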